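# Tolerant Sorting by Correcting the Comparison Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ distinct keys can be compared only through an oracle that errs on each pair independently with probability at most $p$ and never changes an answer. Klein, Penninger, Sohler and Woodruff (ESA, 2011) showed that, for $p\le 1/20$, time $O(n^2)$ suffices to place every key within $O(\log n)$ positions of its rank with probability at least $1-1/n^8$. We give a short proof of this theorem that needs no buckets, windows or intermediate orderings. The algorithm corrects the table of answers, and its invariant follows from one inequality, used twice. For every constant $p<1/4$ we obtain

- the same running time, accuracy and success probability,
- in addition, expected total dislocation $O(n)$, by letting the main loop run longer.

## 1 Introduction

A correct table of all pairwise comparisons makes sorting trivial, since the rank of a key is one more than the number of comparisons it wins. If the table contains errors, this count is only an estimate. Still, when the counts of two keys are far apart, they say more about the order of these keys than a single table entry does. Can the table be made to correct itself in this way?

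We consider this question in the model of Braverman and Mossel [1], as stated by Klein et al. [6]. An oracle provides one answer for each pair of keys. The answers are wrong independently, with probabilities that may differ from pair to pair but are at most $p$. Asking again gives the same answer. The *dislocation* of a key in a sequence is the absolute difference between its position and its true rank. The *total dislocation* is the sum over all keys.

**Previous work.** Braverman and Mossel [1] achieve dislocation $O(\log n)$ with high probability, in polynomial time with a large exponent depending on $p$. The sorting theorem of Klein et al. [6, Theorem 3.1] reduces the time to $O(n^2)$ for $p\le 1/20$. Their algorithm refines a dyadic system of buckets, keeping each key in its correct bucket or an adjacent one. Ranks are estimated from five consecutive buckets, and the errors are bounded inside nine consecutive ranges of true ranks. We take two ideas from that proof. One is to work at a geometrically decreasing scale. The other is to bound the errors in intervals of true ranks beforehand, so that the remaining argument is deterministic.

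The simplest earlier proof we know is the analysis of WindowSort by Geissmann, Leucci, Liu and Penna [2]. Each round computes rank estimates from windows in the current sequence and then rearranges the sequence. The induction therefore passes from positions to estimates and back, with one lemma for each direction. The basic version handles $p<1/32$, and an extension handles $p<1/16$. The same authors later reached time $O(n\log n)$ with considerably longer proofs [3, 4]. The result in [4] allows $p<1/4$ if all pairs have the same error probability, and $p<1/11$ if only an upper bound is known.

The algorithm closest to ours is the multistage sorting of Mao, Weed and Rigollet [7]. The idea of deciding the pairs whose scores are far apart and then recomputing the scores appears there. Their analysis is for a different model: comparisons are sampled with replacement, all have the same error probability, and each stage receives a fresh sample.

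**Our results.** In Section 2 we prove the sorting theorem of [6] for every constant $p<1/4$, using only Hoeffding's inequality. We show that a decision rule like that of [7] needs no fresh samples if its threshold is proportional to the current scale. Such a threshold absorbs all errors between nearby keys, no matter which of them have survived the earlier rounds.

This removes the intermediate arrangement of keys on which [2] and [6] rely. The rank estimate is always the plain number of wins, and the induction never mentions positions. The conversions between positions and estimates disappear, together with the constant factors they cost.

In Section 3, which is not needed for the sorting theorem, the same argument gives expected total dislocation $O(n)$ for constant $p<1/4$. This bound was shown in [2] for $p<1/16$. We do not match the running time of [3, 4], and we do not treat the results of [6] on maxima, searching and linear programming.

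## 2 Sorting

Let $S$ be a set of $n\ge 2$ distinct keys. A *table* $T$ holds, for each pair $\{x,y\}$ of keys, one of the entries $x<_T y$ and $y<_T x$. The *score* of $x$ is
$$s(x)=1+|\{y: y<_T x\}|.$$
Fix a constant $q$ with $p<q<1/4$, and let $L=6\ln n/(q-p)^2$.

**The algorithm.** Each pair is either *open* or *closed*. An open pair still carries the oracle's answer. The entry of a closed pair has been set by the algorithm and is never changed again.

```
SortByCorrection(S)
1. Fill T with the oracle's answers, compute the scores, mark all pairs open
2. w = n
3. while w ≥ L and at most nw pairs are open do
4.     for each open pair {x,y} with s(y) − s(x) > 2qw do
5.         Set its entry to x <_T y and mark the pair closed
6.     Update the scores
7.     w = ⌊4qw⌋
8. Output the keys by nondecreasing score, breaking ties arbitrarily
```

The scores are held fixed during lines 4 and 5. For $p\le 1/20$ one can take $q=1/8$. Each round then closes the pairs whose scores differ by more than $w/4$, and halves $w$.

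**Analysis.** We begin with the running time. The open pairs are kept in a list, and changing an entry changes only two scores. By the size test in line 3, a round thus takes $O(nw)$ time. Since $4q<1$, the values of $w$ sum to $O(n)$. Including lines 1 and 8, the time is $O(n^2)$, whatever the oracle answers.

To analyze the output, we identify each key with its true rank in $\{1,\dots,n\}$. For an integer $w\ge1$, call a key $x$ *$w$-bad* if the oracle errs on more than $qw$ of its comparisons with the keys in $[x-w,x)$, or on more than $qw$ of its comparisons with the keys in $(x,x+w]$. This notion does not depend on the algorithm.

**Lemma 2.1.** *A given key is $w$-bad with probability at most $2e^{-2(q-p)^2w}$. With probability at least $1-1/n^8$, no key is $w$-bad for any integer $w$ with $L\le w\le n$.*

**Proof:** Hoeffding's inequality [5] states that a sum $X$ of $w$ independent variables with values in $[0,1]$ satisfies $\mathbf{Pr}[X\ge \mathbf{E}[X]+tw]\le e^{-2t^2w}$ for $t>0$. Apply it with $t=q-p$ to the error indicators on each side of $x$, adding zeros if there are fewer than $w$ keys. This proves the first claim. For $w\ge L$ the bound is at most $2n^{-12}$. There are at most $n^2$ choices of $x$ and $w$, and $2n^{-10}\le n^{-8}$. □

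The rest of the proof is deterministic. Let $e^+(x)$ and $e^-(x)$ count the wrong entries of the current table between $x$ and larger keys, and between $x$ and smaller keys, respectively. Each error of the first kind gives $x$ an extra win, and each error of the second kind costs it one. Hence
$$s(x)-x=e^+(x)-e^-(x). \tag{1}$$

**Lemma 2.2.** *Suppose that no key is $w$-bad for any integer $w$ with $L\le w\le n$. Whenever the algorithm reaches line 3,*

*(a) every closed pair has the correct entry, and*

*(b) every open pair $\{x,y\}$ satisfies $|x-y|\le w$.*

**Proof:** Both claims hold initially. Suppose they hold at the start of a round. Then every wrong entry is an oracle error between keys at distance at most $w$. No key is $w$-bad, so $e^+(x)$ and $e^-(x)$ both lie in $[0,qw]$, and (1) gives $|s(x)-x|\le qw$. Therefore, for all keys $x$ and $y$,
$$\big|\,(s(y)-s(x))-(y-x)\,\big|\le 2qw. \tag{2}$$
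If line 5 sets $x<_T y$, then $s(y)-s(x)>2qw$, and (2) gives $y>x$. This preserves (a). If $\{x,y\}$ stays open, then $|s(y)-s(x)|\le 2qw$, and (2) gives $|y-x|\le 4qw$. As ranks are integers, this preserves (b). □

Assume the hypothesis of Lemma 2.2, which by Lemma 2.1 holds with probability at least $1-1/n^8$. By (b), the size test in line 3 is always passed, so the loop ends with $w<L$. At that point (a) and (b) give $e^+(x),e^-(x)\le w$, and thus $|s(x)-x|\le w$ for every $x$. Consequently, $x$ is output after all keys smaller than $x-2w$ and before all keys larger than $x+2w$. Its dislocation is at most $2w<2L$. We have proved the following theorem, whose case $p\le 1/20$ is Theorem 3.1 of [6].

**Theorem 2.1.** *Let $p<1/4$ be a constant, and let each comparison be wrong independently with probability at most $p$. Given $n$ distinct keys, SortByCorrection runs in $O(n^2)$ worst-case time. With probability at least $1-1/n^8$, every key in its output has dislocation $O(\log n)$.*

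## 3 Total Dislocation

We now let the loop continue until $w=0$, replacing the condition in line 3 by

> $w\ge1$ and at most $n\cdot\max\{w,L\}$ pairs are open.

For small $w$ we must expect some keys to be $w$-bad. As in [2], the point is that they can only harm keys near them. Here this can be read off the proof of Lemma 2.2, because scores interact only through open pairs.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, the modified algorithm has the same guarantees, and the expected total dislocation of its output is $O(n)$.*

**Proof:** There are at most $L$ rounds with $w<L$, each taking $O(nL)$ time, so the running time remains $O(n^2)$. On the event of Lemma 2.1, (a) and (b) hold when $w$ first satisfies $w<L$. From then on, only pairs at distance less than $L$ are open, and only their entries can change. Hence the size test is always passed, every final score is within $L$ of its rank, and every dislocation is at most $2L$.

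For the expectation we may ignore the size test, since it affects the result by at most $n^2\cdot n^{-8}$. Let $n=w_0>w_1>\dots>w_m=0$ be the values of $w$, and let *time $t$* be the visit to line 3 with $w=w_t$. Call $x$ *sound* at time $t$ if (a) and (b) then hold for all pairs containing $x$. All keys are sound at time 0.

To derive (2) for $x$ and $y$, we used only that these two keys are sound and not $w$-bad. So if all keys within distance $w_t$ of $x$, including $x$, are sound at time $t$ and not $w_t$-bad, then $x$ is sound at time $t+1$. By induction, if $x$ is not sound at time $t$, there are an index $j<t$ and a $w_j$-bad key $z$ with
$$|z-x|\le w_j+\dots+w_{t-1}\le \frac{w_j}{1-4q}.$$

From now on let $s$ denote the final scores. If $x$ is sound at time $t$, then $|s(x)-x|\le w_t$ by (1), since closed entries never change. In particular, $s(x)=x$ if $x$ is always sound. Otherwise, let $t$ be the first time at which $x$ is not sound, and take $j$ and $z$ as above. Then $|s(x)-x|\le w_{t-1}\le w_j$. Summing over all possible values of $w_j$ and $z$, and using Lemma 2.1, we get
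$$\mathbf{E}\big[|s(x)-x|\big]\le\sum_{w=1}^{\infty} w\cdot\Big(\frac{2w}{1-4q}+1\Big)\cdot 2e^{-2(q-p)^2w}=O(1).$$

Finally, let $\pi(x)$ be the output position of $x$. Ordering by score minimizes $\sum_x|\pi(x)-s(x)|$ among all permutations, because $|i-a|+|k-b|\le|k-a|+|i-b|$ whenever $i\le k$ and $a\le b$. Comparing $\pi$ with the true order gives
$$\sum_x|\pi(x)-x|\le\sum_x|\pi(x)-s(x)|+\sum_x|s(x)-x|\le 2\sum_x|s(x)-x|,$$
and the right-hand side has expectation $O(n)$. □

## References

1. M. Braverman and E. Mossel. Noisy Sorting Without Resampling. Proc. 19th SODA, pp. 268–276, 2008.
2. B. Geissmann, S. Leucci, C.-H. Liu, and P. Penna. Sorting with Recurrent Comparison Errors. Proc. 28th ISAAC, 2017. arXiv:1709.07249.
3. B. Geissmann, S. Leucci, C.-H. Liu, and P. Penna. Optimal Sorting with Persistent Comparison Errors. Proc. 27th ESA, 2019. arXiv:1804.07575.
4. B. Geissmann, S. Leucci, C.-H. Liu, and P. Penna. An Optimal Sorting Algorithm for Persistent Random Comparison Faults. arXiv:2508.19785, 2025.
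5. W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. Journal of the American Statistical Association 58(301), pp. 13–30, 1963.
6. R. Klein, R. Penninger, C. Sohler, and D. P. Woodruff. Tolerant Algorithms. Proc. 19th ESA, pp. 736–747, 2011.
7. C. Mao, J. Weed, and P. Rigollet. Minimax Rates and Efficient Algorithms for Noisy Sorting. Proc. 29th ALT, 2018. arXiv:1710.10388.
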